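# A Short Convergence Proof for Simultaneous Perturbation Stochastic Approximation with Norm-Limited Update Vector

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the theorem of Tanaka, Azuma, and Sugie on the almost-sure convergence of simultaneous perturbation stochastic approximation (SPSA) with a norm-limited update vector. We work under their assumptions, with the understanding that either their smoothness condition holds on neighborhoods of a fixed size or the gradient is continuous. First, a single second-moment bound shows both that the saturation acts only finitely often and that the accumulated noise converges. Next, two elementary arguments show that the iterates come arbitrarily close to the minimizer and eventually stay close to it. No convergence theorem of stochastic approximation is quoted, and the boundedness assumption on the iterates is not used. Finally, we apply the same proof to other saturation functions and perturbations.

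**Keywords:** simultaneous perturbation stochastic approximation, saturation, almost-sure convergence

## 1 Introduction

Simultaneous perturbation stochastic approximation (SPSA), due to Spall [1], minimizes a function $J$ using two of its values per iteration. It has the form

$$x_{k+1}=x_k-a_kg(x_k),$$

where $a_k$ is a gain and $g(x_k)$ is a random finite-difference estimate of the gradient. Since large updates can destabilize the iteration, Baba, Azuma, and Sugie [2] proposed

$$x_{k+1}=x_k-\delta(a_kg(x_k))$$

with a saturation function $\delta$. Tanaka, Azuma, and Sugie [3] then gave an almost-sure convergence theorem for this algorithm under conditions modeled on those of [1].

The argument of [3] has three stages. The saturation is absorbed into a random gain, which uses the Bernoulli form of the perturbation. The sum of the new gains is estimated by a third-order Taylor expansion. Convergence is then taken from a random-gain version of Spall's theorem, whose sketched proof rests on the Kushner–Clark theorem [4]. The convergence mechanism thus lies in the quoted results. The last stage also needs further justification, because the new gain depends on the current perturbation (see Appendix A).

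In this paper, we prove the theorem directly. The key observation is that its assumptions make the *unsaturated* updates square summable. They therefore tend to zero, and $\delta$ eventually does nothing. One inequality thus replaces the first two stages and removes the need for random gains. For the last stage, we follow a single trajectory of the gradient flow and then examine a single step of the iteration. Beyond calculus, we use only the convergence of $L^2$-bounded martingales, the Arzelà–Ascoli theorem, and bounded convergence.

Several ingredients have precedents. Safeguards that act only finitely often appear in algorithms with expanding truncations [5] and with adapted step sizes [6], where this property is obtained from a Lyapunov stability analysis. The martingale estimate is the one used in [1]. Subtracting the tail of the noise series and trapping the iterates in a sublevel set are standard devices, and both appear in [5]. The interpolation argument comes from the ODE method [4]. The invariance of limit sets, and convergence to an attractor without prior boundedness, belong to Benaïm's general theory [7,8]. Clipped stochastic gradient methods are analyzed in [9] under different hypotheses, namely a Lipschitz gradient and unbiased estimates with bounded noise. Our contribution is the short and complete route to the theorem of [3].

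**Notation:** We write $\mathbf{R}$ and $\mathbf{N}$ for the real numbers and the non-negative integers, $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix, and $\nabla J$ for the gradient of $J$. The elementwise inverse of a vector $r$ is $r^{(-1)}$. The symbol $\mathbb{E}$ denotes expectation, and "w.p.1" means "with probability one." A *subsequence* may be indexed by any sequence of integers tending to infinity.

## 2 SPSA with Norm-Limited Update Vector [2,3]

This section recalls the algorithm and fixes the setting.

### 2.1 Algorithm

For $J:\mathbf{R}^n\to\mathbf{R}$, the problem is

$$\min_{x\in\mathbf{R}^n}J(x). \tag{1}$$

Given deterministic positive numbers $a_k,c_k$ and random vectors $r_k$ with nonzero elements, the algorithm is

$$x_{k+1}=x_k-\delta(a_kg(x_k)), \tag{2}$$

$$g(x_k):=\frac{J(x_k+c_kr_k)-J(x_k-c_kr_k)}{2c_k}\,r_k^{(-1)}. \tag{3}$$

Here $d>0$ is fixed, and $\delta$ replaces each element $\theta_i$ of its argument by $\mathrm{sgn}(\theta_i)\min(|\theta_i|,d)$. In particular, $\delta(\theta)=\theta$ whenever $\|\theta\|\le d$. The associated gradient flow is

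$$\dot\xi(t)=-\nabla J(\xi(t)), \tag{4}$$

and $\xi(t,\xi_0)$ denotes its solution starting at $\xi_0$.

### 2.2 Standing Conventions

Three points are implicit in [3], and we assume them throughout.

(a) The vectors $r_0,r_1,\ldots$ are independent.

(b) The function $J$ is differentiable and solutions of (4) are unique, as the notation $\xi(t,\xi_0)$ presupposes.

(c) *Either* the neighborhoods in condition (C1) below contain balls centered at $x_k$ whose radius does not depend on $k$, *or* $\nabla J$ is continuous.

The first alternative in (c) is the sense in which the condition is used in [1]. The second is a hypothesis of the theorem of [4] on which [3] relies. We need only one of them.

## 3 Convergence Theorem and Its Proof

The following is Theorem 1 of [3].

**Theorem 1** *In the setting of Section 2, fix $x_0\in\mathbf{R}^n$, $d>0$, and a local solution $x^*$ of (1). Assume the following.*

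**(C1)** *There are $K,\alpha_0,\alpha_1<\infty$ with these properties. W.p.1, for each $k\ge K$, the third partial derivatives of $J$ exist, are continuous, and are bounded by $\alpha_0$ on an open neighborhood of $x_k$. For each $k\in\mathbf{N}$, $\mathbb{E}(J(x_k\pm c_kr_k)^2)\le\alpha_1$.*

**(C2)** *W.p.1, $\|x_k\|<\infty$ for every $k$.*

**(C3)** *The point $x^*$ is an asymptotically stable equilibrium of (4).*

**(C4)** *Some compact subset $\mathbf{S}$ of $\mathbf{D}:=\{\xi_0\mid\lim_{t\to\infty}\xi(t,\xi_0)=x^*\}$ contains $x_k$ for infinitely many $k$, w.p.1.*

**(C5)** *The positive numbers $a_k,c_k$ satisfy $a_k\to0$, $c_k\to0$, $\sum_ka_k=\infty$, and $\sum_ka_k^2/c_k^2<\infty$.*

**(C6)** *The elements of $r_k$ are independent, and each equals $1$ or $-1$ with probability $1/2$.*

*Then the iterates of (2) satisfy $x_k\to x^*$ w.p.1.*

**Proof:** Let $\mathbf{L}$ be the closed set of accumulation points of $(x_k)$. By convention (c), w.p.1,

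$$\nabla J\text{ is continuous at every point of }\mathbf{L}. \tag{5}$$

Indeed, under the first alternative every such point lies in one of the neighborhoods in (C1).

We show that three facts hold w.p.1.

(i) There are sequences $y_k,v_k$ such that $y_k-x_k\to0$, $y_{k+1}=y_k-a_kv_k$, and

$$y_k\to q\text{ along a subsequence}\quad\Longrightarrow\quad v_k\to\nabla J(q)\text{ along it}. \tag{6}$$

(ii) The point $x^*$ belongs to $\mathbf{L}$.

(iii) There are arbitrarily small neighborhoods $\mathbf{U}$ of $x^*$ for which only finitely many $k$ satisfy $y_k\in\mathbf{U}$ and $y_{k+1}\notin\mathbf{U}$.

By (i) and (ii), $y_k$ visits each such $\mathbf{U}$ infinitely often, and by (iii) it eventually stays there. Hence $y_k\to x^*$, and so $x_k\to x^*$.

*Proof of (i).* By (C1), (C5), and (C6),

$$\mathbb{E}\Big(\sum_{k=0}^\infty\|a_kg(x_k)\|^2\Big)\le n\alpha_1\sum_{k=0}^\infty\frac{a_k^2}{c_k^2}<\infty. \tag{7}$$

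Thus, w.p.1, $a_kg(x_k)\to0$, and so $\delta(a_kg(x_k))=a_kg(x_k)$ for all large $k$. Put

$$v_k:=\mathbb{E}(g(x_k)\mid r_0,\ldots,r_{k-1})=2^{-n}\sum_{r\in\{-1,1\}^n}\frac{J(x_k+c_kr)-J(x_k-c_kr)}{2c_k}\,r. \tag{8}$$

The partial sums of $\sum_ka_k(g(x_k)-v_k)$ form a martingale. It is bounded in $L^2$ by (7), so it converges w.p.1. Changing finitely many terms preserves convergence, so we may define

$$y_k:=x_k-\sum_{j=k}^\infty\big(\delta(a_jg(x_j))-a_jv_j\big).$$

Then $y_k-x_k\to0$, and (2) gives $y_{k+1}=y_k-a_kv_k$.

Suppose that $y_k\to q$ along a subsequence, so that $x_k\to q\in\mathbf{L}$ along it. By the mean value theorem, (5), and $c_k\to0$, each quotient in (8) tends to $r^\top\nabla J(q)$. Since $2^{-n}\sum_rrr^\top=I$, we obtain (6).

The rest is deterministic. Fix a sample point at which (5), (i), and (C4) hold.

*Proof of (ii).* By (C4), there is a point $p\in\mathbf{L}\cap\mathbf{D}$. The trajectory $\xi(t):=\xi(t,p)$ tends to $x^*$, so $\|\xi(t)\|<R$ for some $R$ and all $t\ge0$. There is an $M>0$ such that $\|v_k\|\le M$ whenever $\|y_k\|\le R+1$, since otherwise a convergent subsequence would violate (6). As $\xi(0)\in\mathbf{L}$ and $\mathbf{L}$ is closed, it suffices to prove

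$$\xi(t)\in\mathbf{L}\quad\Longrightarrow\quad\xi(t+1/M)\in\mathbf{L}. \tag{9}$$

Set $t_k:=\sum_{j<k}a_j$, which tends to infinity. Let $Y$ be the piecewise linear path with $Y(t_k)=y_k$, whose right derivative on $[t_k,t_{k+1})$ is $-v_k$. Take a subsequence $y_m\to\xi(t)$ with $\|y_m\|<R$. The path $Y_m(s):=Y(t_m+s)$ has speed at most $M$ until its norm exceeds $R+1$, and hence throughout $[0,1/M]$. By the Arzelà–Ascoli theorem, a further subsequence of $Y_m$ converges uniformly on this interval to a continuous path $\zeta$.

Fix $s\in[0,1/M]$, and define $k=k(m,s)\ge m$ by $t_k\le t_m+s<t_{k+1}$. Since $\|y_k-Y_m(s)\|\le Ma_k\to0$, we have $y_k\to\zeta(s)$. Thus $\zeta(s)\in\mathbf{L}$, and (6) gives $\dot Y_m(s)=-v_k\to-\nabla J(\zeta(s))$. By bounded convergence,

$$\zeta(s)=\xi(t)-\int_0^s\nabla J(\zeta(u))\,du.$$

The integrand is continuous by (5), so $\zeta$ solves (4). Therefore $\xi(t+1/M)=\zeta(1/M)\in\mathbf{L}$, which proves (9).

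*Proof of (iii).* Let $x\in\mathbf{D}\setminus\{x^*\}$. The trajectory from $x$ is not constant, so $\nabla J(x)\ne0$. Moreover, $J(x)>J(x^*)$, because $J$ has derivative $-\|\nabla J\|^2$ along that trajectory.

By (C3), every sufficiently small closed ball $\mathbf{B}$ centered at $x^*$ lies in $\mathbf{D}$. Choose $\eta$ with $J(x^*)<\eta<\min_{\partial\mathbf{B}}J$. Then

$$\mathbf{U}:=\{x\in\mathbf{B}\mid J(x)\le\eta\}$$

is a compact neighborhood of $x^*$ contained in the interior of $\mathbf{B}$.

Suppose that $y_k\in\mathbf{U}$ and $y_{k+1}\notin\mathbf{U}$ for infinitely many $k$. Along a subsequence of these indices, $y_k\to q\in\mathbf{U}$. By (6) and $a_k\to0$, also $y_{k+1}\to q$. Hence $q\ne x^*$, and eventually $y_{k+1}\in\mathbf{B}\setminus\mathbf{U}$, so that $J(y_{k+1})>\eta\ge J(y_k)$. But the mean value theorem, (5), and (6) give

$$\frac{J(y_{k+1})-J(y_k)}{a_k}\to-\|\nabla J(q)\|^2<0$$

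along this subsequence, a contradiction. □

**Remark 1** Condition (C2) is stated as in [3], and in that form it holds automatically. It may also be read as $\sup_k\|x_k\|<\infty$ w.p.1. The proof does not use (C2), so it covers both readings. The bound $\alpha_0$ is not used either, and the third derivatives serve only to ensure (5).

## 4 Application to Other Saturation Functions and Perturbations

The reduction in [3] requires the saturated update to be parallel to $g(x_k)$. This holds under (C6) because all elements of $g(x_k)$ have the same magnitude. The proof above has no such requirement, and it gives the following extension.

**Corollary 2** *Theorem 1 remains true, with its other assumptions unchanged, if*

- *$\delta:\mathbf{R}^n\to\mathbf{R}^n$ is any Borel map equal to the identity near the origin, and*
- *in place of (C6), the elements $r_{ki}$ are i.i.d. over $k$ and $i$, symmetric about zero, and satisfy $1/\beta\le|r_{ki}|\le\beta$ for a constant $\beta\ge1$.*

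**Proof:** Only (i) involves $\delta$ or $r_k$. The bound in (7) is multiplied by $\beta^2$, so $\delta$ again alters only finitely many updates. The average in (8) becomes an expectation over $r$, with the final factor $r$ replaced by $r^{(-1)}$. The quotients converge to $r^\top\nabla J(q)$ uniformly for $\|r\|\le\beta\sqrt n$. Independence and symmetry give $\mathbb{E}(r^{(-1)}r^\top)=I$, and (6) follows. □

This covers, for example, a different limit for each element, a limit on the Euclidean norm, and the unsaturated algorithm.

## 5 Conclusion

We have proved the convergence theorem of [3], under the conventions of Section 2.2, without appealing to a general theorem of stochastic approximation. One second-moment bound handles both the saturation and the noise, and two compactness arguments finish the proof.

## Appendix A: Gains Depending on the Current Perturbation

This appendix is not needed for Theorem 1. It explains why we avoid random gains.

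Lemma 2 of [3] asserts convergence of the unsaturated algorithm with random gains $a_k$ under (C1)–(C6), where $\sum_ka_k=\infty$ is required w.p.1. It is applied there to gains that depend on $r_k$. For such gains, $a_k(g(x_k)-v_k)$ need not be a martingale difference, and the assertion can fail.

**Example 1** Let $n=2$, $J(x)=\|x\|^2$, $x_0=[1\ \ {-1}]^\top$, and $c_k=(k+1)^{-1/4}$. With $r_k$ as in (C6), set

$$a_k:=\begin{cases}1/(k+1)&\text{if }r_{k1}=r_{k2},\\ 2^{-k-4}&\text{otherwise.}\end{cases}$$

Then $a_k\to0$, $\sum_ka_k^2/c_k^2<\infty$, and $\sum_ka_k=\infty$ w.p.1. Since $g(x_k)=2(x_k^\top r_k)r_k$, the unsaturated iterates have the form $x_k=\lambda_kx_0$. In the first case $\lambda_{k+1}=\lambda_k$, and in the second $\lambda_{k+1}=(1-2^{-k-2})\lambda_k$. Hence $1/2\le\lambda_k\le1$ for all $k$. Conditions (C1)–(C4) hold with $x^*=0$ and $\mathbf{D}=\mathbf{R}^2$, yet $x_k$ does not tend to $x^*$. □

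The example concerns only the auxiliary lemma. By (7), the particular gains constructed in [3] agree with the deterministic ones for all large $k$, w.p.1.
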